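\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\ans}{\mathrm{ans}}

\title{Sample Complexity of Preference Inference\\ Based on Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference inference accepts a comparison only if every model compatible with the user's statements agrees with it. We determine how many statements are needed before it decides most comparisons. The models are hierarchical: $n$ cost criteria are arranged in levels of size at most a fixed $t$, costs are combined within a level, and levels are compared lexicographically. The user answers according to one such model, and the alternatives in the inputs and the query are drawn independently from an arbitrary common distribution. For $\eps\le1/10$ not exponentially small in $n$, the worst-case number of comparisons needed to decide the query with probability $1-\eps$ is $\Theta(n^2/\eps^2)$ when $t=1$. If costs are added, it is $\Theta(n^2\log n/\eps^2)$ for $t=2$ and $\Theta(n^t/\eps^2)$ for $t\ge3$. If they are combined by maximum, it is $\Theta(n^{2t}/\eps^2)$, and no operation is worse. If the user ranks the sampled alternatives instead, $\Theta(n^t/\eps)$ of them are needed, for every operation. Although exact inference is \textsf{coNP}-complete for $t\ge2$, one sound polynomial algorithm attains all these bounds. A variant gives a polynomial guarantee when the costs are unknown functions of finite-domain attributes.
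\end{abstract}

\section{Introduction}

A decision support system, such as a conversational recommender \cite{BR07}, usually observes only a few of its user's preferences. It can extrapolate from them in two ways. \emph{Preference learning} fits one model to the observations and accepts that some predictions will be wrong \cite{DIV07,BCLMS10}. \emph{Preference inference} keeps all the models that fit, and draws a conclusion only when they are unanimous \cite{W09,W14,WG17}. If the user's model has the assumed form, inference makes no mistakes. The danger is that it concludes almost nothing.

Wilson, George and O'Sullivan \cite{WGO15} proposed inference based on hierarchical models as a way of obtaining strong conclusions from sparse input. These models come from Hierarchical Constraint Logic Programming (HCLP) \cite{WB93}. They group criteria into levels of equal importance and compare the combined costs of the levels lexicographically. Deduction was shown to be polynomial if levels are singletons, and \textsf{coNP}-complete if levels have size at most $t$, for any $t\ge2$. Later work developed exact algorithms for the hard case \cite{GWO16}, and compared the strength of lexicographic and weighted sum inference \cite{GRW15}. This leaves open how much input the approach needs, and whether the hardness of deduction prevents one from using that input.

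In this paper we answer both questions for randomly sampled, error-free inputs and fixed $t$. Pairs are formed by drawing two alternatives independently from an arbitrary distribution, and we ask how many answered pairs are needed to decide a new pair with probability $1-\eps$. We show that the number is polynomial in $1/\eps$ and the number $n$ of criteria, however many alternatives there are and whatever their costs. We determine its worst-case value up to a constant factor for both addition and maximum, the two operations singled out in \cite{WGO15}, provided that $\eps\le 1/10$ is not exponentially small in $n$:
\[
\begin{array}{l|ccc}
 & t=1 & t=2 & t\ge 3\\ \hline
\text{addition} & n^2/\eps^2 & n^2\log n/\eps^2 & n^t/\eps^2\\
\text{maximum} & n^2/\eps^2 & n^4/\eps^2 & n^{2t}/\eps^2
\end{array}
\]
The lower bounds hold for exact deduction, while the upper bounds are attained by a sound polynomial algorithm. In this setting, therefore, solving the \textsf{coNP}-complete problem saves at most a constant factor in the worst-case number of inputs. By comparison, $O(n\log n/\eps)$ inputs suffice to learn a single model with error $\eps$, for every $t$, since there are at most $(n+1)^n$ models \cite{BEHW87}.

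In learning theory, prediction that may abstain but never errs is known as reliable learning \cite{RS88} or perfect selective classification \cite{EW10}. It often needs exponentially many examples, even for simple classes \cite{K95}. The closest positive results are those of Kane, Lovett, Moran and Zhang \cite{KLMZ17} and Hopkins, Kane and Lovett \cite{HKL20}, who use a fully ranked sample to infer the labels given by a linear classifier. Beyond two dimensions they need bounded precision, a margin, or assumptions on the distribution. We need none of these, and our main results use separate comparisons rather than a ranking. We know of no earlier polynomial distribution-free bound for hierarchical inference, even for $t=1$.

Section~\ref{sec:logic} defines the problem and states the main theorem. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the algorithm and the upper bounds, and also treats unknown evaluation functions, a case raised in \cite{WGO15}. Section~\ref{sec:disc} discusses the results.

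\section{A Preference Logic with Sampled Inputs}
\label{sec:logic}

We first recall the logic of \cite{WGO15}, and then describe how its inputs are sampled.

\paragraph{HCLP structures:}
A structure $\langle\A,\oplus,\C\rangle$ has a finite set $\A$ of alternatives and a collection $\C$ of $n$ \emph{evaluations}, which are functions from $\A$ to the non-negative rationals. Smaller values are better. The operation $\oplus$ on the non-negative rationals is associative, commutative and monotonic, with identity $0$. For statements about running time we assume that it is computable in polynomial time. For non-empty $L\subseteq\C$, let $g_L=\bigoplus_{c\in L}c$.

\paragraph{HCLP models:}
A model $H$ is a sequence $(L_1,\ldots,L_k)$ of disjoint non-empty subsets of $\C$, called \emph{levels}. It orders the alternatives $\alpha$ by comparing the vectors $(g_{L_1}(\alpha),\ldots,g_{L_k}(\alpha))$ lexicographically. This gives a weak order $\preceq_H$, with strict part $\prec_H$ and equivalence $\equiv_H$. The model satisfies the non-strict statement $\alpha\le\beta$ if $\alpha\preceq_H\beta$, and the strict statement $\alpha<\beta$ if $\alpha\prec_H\beta$. We write $\C(t)$ for the set of models whose levels have size at most $t$.

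\paragraph{Answers and decided pairs:}
The user has a model $H^*\in\C(t)$, whose relations we write as $\preceq$, $\prec$ and $\equiv$. The \emph{answer} $\ans(\alpha,\beta)$ is whichever of $\{\alpha<\beta\}$, $\{\beta<\alpha\}$ and $\{\alpha\le\beta,\beta\le\alpha\}$ is satisfied by $H^*$. A union $\Gamma$ of answers \emph{decides} $(\alpha,\beta)$ if every model in $\C(t)$ that satisfies $\Gamma$ also satisfies $\ans(\alpha,\beta)$.

\paragraph{Sampled inputs:}
Let $\mu$ be a probability distribution on $\A$. A \emph{random pair} consists of two independent draws from $\mu$. Let $\Gamma_m$ be the union of the answers to $m$ independent random pairs, and let the \emph{query} be a further independent random pair. Define $M_t^\oplus(n,\eps)$ to be the least $m$ such that
\[
\Pr[\,\Gamma_m\text{ does not decide the query}\,]\le\eps
\]
for every structure with operation $\oplus$ and $n$ evaluations, every $\mu$, and every $H^*\in\C(t)$. The probability is over both the inputs and the query. Define $R_t^\oplus(n,\eps)$ in the same way, with $\Gamma_m$ replaced by the \emph{ranking} of $m$ independent draws from $\mu$, that is, by the answers to all pairs among them.

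We allow different evaluations to coincide as functions. This is immaterial, since they can be made distinct by adding alternatives of probability zero.

\begin{theorem}\label{th:main}
Fix $t\ge1$. There is $\kappa>0$ such that the following hold whenever $2^{-\kappa n}\le\eps\le1/10$. Both $\kappa$ and the implied constants depend only on $t$.
\begin{itemize}
\item[(i)] If $t=1$, then $M_t^\oplus(n,\eps)=\Theta(n^2/\eps^2)$ for every $\oplus$.
\item[(ii)] $M_t^+(n,\eps)$ is $\Theta(n^2\log n/\eps^2)$ if $t=2$, and $\Theta(n^t/\eps^2)$ if $t\ge3$.
\item[(iii)] $M_t^{\max}(n,\eps)=\Theta(n^{2t}/\eps^2)$.
\item[(iv)] For every $\oplus$, $M_t^\oplus(n,\eps)$ is $\Omega(n^t/\eps^2)$ and $O(n^{2t}/\eps^2)$, and $R_t^\oplus(n,\eps)=\Theta(n^t/\eps)$.
\end{itemize}
The upper bounds hold for all $n\ge2$ and $0<\eps<1$. They are attained by one sound algorithm, which does not know $\mu$ and runs in polynomial time for fixed $t$.
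\end{theorem}

\subsubsection*{Example}
Let $\oplus$ be addition and $t=2$, and let two evaluations $(c_1,c_2)$ take the values
\[
\alpha:(0,3),\qquad\beta:(1,0),\qquad\gamma:(2,5),\qquad\delta:(4,1).
\]
The answer $\alpha<\beta$ forces the first level to be $\{c_1\}$. It therefore decides $(\gamma,\delta)$, although it mentions neither alternative. The answer $\alpha<\delta$ does not decide this pair: it is satisfied by $(\{c_1\})$, which prefers $\gamma$, and by $(\{c_1,c_2\})$, which prefers $\delta$. With $t=1$, either answer decides the pair.

\section{Proving the Lower Bounds}
\label{sec:lower}

A model \emph{errs} on a pair if it does not satisfy the user's answer. Its \emph{error} is the probability that it errs on a random pair. Each construction supplies many models of very small error which, between them, err on many pairs.

\begin{lemma}\label{le:lower}
Let $Q$ be a set of pairs of probability greater than $2\eps$. Suppose that for each pair in $Q$ some model in $\C(t)$ errs on that pair and has error at most $\xi$. Then $M_t^\oplus(n,\eps)>1/(2\xi)$.
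\end{lemma}

\begin{proof}
If $m\le1/(2\xi)$, each such model satisfies $\Gamma_m$ with probability at least $1-m\xi\ge1/2$. So each pair in $Q$ is undecided with probability at least $1/2$.
\end{proof}

In each construction the alternatives are numbered by a bijection $\pos:\A\to\{1,\ldots,N\}$. We include $\pos$ among the evaluations and take $H^*=(\{\pos\})$. It is enough to use at most $n$ evaluations, since further evaluations only add models. We assume $2^{-\kappa n}\le\eps\le1/10$, with $\kappa$ sufficiently small in terms of $t$. In particular, $\kappa n>3$.

\subsection{A Bound for Every Operation}
\label{sec:every}

We divide the alternatives into groups. A few evaluations allow a model to order all but one group correctly, leaving that group tied. A final level then moves one member of the group to its front.

\begin{proposition}\label{pr:every}
For every $\oplus$, $M_t^\oplus(n,\eps)=\Omega(n^t/\eps^2)$ and $R_t^\oplus(n,\eps)=\Omega(n^t/\eps)$.
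\end{proposition}

\begin{proof}
Let $q=2^s$ be the largest power of two less than $1/(4\eps)$, so that $s\ge1$ and $q\ge1/(8\eps)$. Let $\C'$ consist of $n'=n-2s-1$ evaluations. We have $n'\ge n/2>t$. Put $J=\binom{n'}{t}\ge2$.

The alternatives are the pairs $(j,L)$ with $0\le j<q$, $L\subseteq\C'$ and $|L|=t$. Those with the same $j$ form a \emph{group} and have consecutive positions. The distribution is uniform.

Choose rationals $0<v_1<v_2<\cdots$ such that $v_{i+1}$ exceeds the combination of $t$ copies of $v_i$. For $c\in\C'$, let $c(j,L)$ be $0$ if $c\in L$, and $v_{\pos(j,L)}$ otherwise. Then $g_L(j,L)=0$. If $L'\ne L$ and $\pos(j,L')=i$, monotonicity gives $v_i\le g_L(j,L')<v_{i+1}$.

For $1\le k\le s$ and $x\in\{0,1\}$, add an evaluation $e_{k,x}$. On group $j$ it equals the least position in the group if the $k$th bit $j_k$ of $j$ is $x$, and it equals $\pos$ otherwise. Consider the model
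\[
H_{j,L}=(\{e_{1,j_1}\},\ldots,\{e_{s,j_s}\},L).
\]
Its first level correctly orders any two alternatives from different groups. A group $j'\ne j$ stays tied until the first bit on which $j'$ and $j$ differ, and is then ordered correctly. Group $j$ stays tied until the last level. Hence $H_{j,L}$ errs exactly on the pairs consisting of $(j,L)$ and an earlier member of its group. Its error is at most $2/(q^2J)$.

Let $Q$ consist of the pairs of distinct alternatives from a common group. Its probability is $(1-1/J)/q>2\eps$, so Lemma~\ref{le:lower} gives $M_t^\oplus(n,\eps)>q^2J/4$.

The model $H_{j,L}$ satisfies the ranking of $m$ draws whenever $(j,L)$ is not drawn. This has probability at least $1/2$ if $m\le qJ/2$. The same argument therefore gives $R_t^\oplus(n,\eps)>qJ/2$.
\end{proof}

\subsection{Maximum, and Singleton Levels}
\label{sec:max}

Here the user's worst alternative $\omega$ has large probability. For every other alternative $\alpha$ we build a model that keeps $\alpha$ tied with $\omega$ while separating everything else from them, and then prefers $\omega$ to $\alpha$. To keep the error small, the model alternates between reducing the set of alternatives tied near $\alpha$ and clearing a longer stretch after $\alpha$.

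\paragraph{Exit sets:}
Let $\pos(\omega)=N$ and $E\subseteq\A\setminus\{\omega\}$. A function has \emph{exit set} $E$ if it is constant outside $E$, while on $E$ it is smaller than this constant and strictly increasing in $\pos$. An example is $c_E$, which equals $\pos$ on $E$ and $N+1$ elsewhere. Note that
\begin{equation}\label{eq:max}
\max(c_E,c_{E'})=c_{E\cap E'}.
\end{equation}
Let $c^*$ be $0$ on $\omega$ and $1$ elsewhere. Our models consist of levels with exit sets, followed by $\{c^*\}$ and $\{\pos\}$. An alternative \emph{exits} at the first level whose exit set contains it, if there is one. It \emph{survives} the levels before that.

\begin{lemma}\label{le:exit}
Such a model errs on $\gamma,\delta$, where $\pos(\gamma)<\pos(\delta)$, if and only if either $\delta$ exits at a level that $\gamma$ survives, or $\gamma$ never exits and $\delta=\omega$.
\end{lemma}

\begin{proof}
The two alternatives are tied until one of them exits. At that level they are ordered correctly unless $\delta$ alone exits. If neither exits, then $c^*$ reverses them if $\delta=\omega$, and otherwise $\pos$ orders them correctly.
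\end{proof}

\paragraph{Defining $\A$ and $\mu$:}
Put
\[
h=\lfloor t\log_2(\kappa n)\rfloor,\qquad w=4\eps/2^h,\qquad D=h+\lceil\log_2(1/w)\rceil .
\]
The alternatives other than $\omega$ are the pairs $(z,\sigma)$ with $0\le z<2^h$ and $\sigma\in\{1,2,3,4\}^D$. We call $z$ the \emph{zone}. Smaller zones have smaller positions. Each zone has probability $w$, spread uniformly, and $\mu(\omega)=1-4\eps$.

The \emph{$k$-block} of $(z,\sigma)$ is $\lfloor z/2^k\rfloor$; we use the same name for the set of alternatives sharing this value. For $1\le k\le D$, the \emph{$k$-type} of $(z,\sigma)$ is $(\lfloor z/2^{k-1}\rfloor\bmod2,\ \sigma_k)$, which has eight possible values. For a $k$-block $\pi$ and a set $F$ of types, let $E(k,\pi,F)$ consist of the members of $\pi$ whose $k$-type is in $F$.

\paragraph{Defining $\C$:}
For $1\le k\le D$, give the $k$-blocks distinct labels from $\{1,\ldots,n_k\}^t$, where $n_k=\lceil2^{(h-k)/t}\rceil$. For each $k$, $F$, $j\le t$ and $x\le n_k$, include an evaluation $c_E$. Here $E$ consists of the alternatives whose $k$-type is in $F$ and whose $k$-block has a label with $j$th entry $x$.

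By (\ref{eq:max}), each $E(k,\pi,F)$ is the exit set of a level of $t$ evaluations. Levels with different $(k,F)$ are disjoint. Including $c^*$ and $\pos$, the number of evaluations is
\[
2+256\,t\sum_{k=1}^Dn_k=O(2^{h/t}+D)=O(\kappa n),
\]
which is at most $n$ for small $\kappa$.

\begin{proposition}\label{pr:max}
$M_t^{\max}(n,\eps)=\Omega(n^{2t}/\eps^2)$. Also, $M_1^\oplus(n,\eps)=\Omega(n^2/\eps^2)$ for every $\oplus$.
\end{proposition}

\begin{proof}
Fix $\alpha=(z,\sigma)$. We construct a model in two parts.

First take $k=h,\ldots,1$ in turn. If $\alpha$ is in the second half of its $k$-block, use the level whose exit set is the first half. These levels remove exactly the zones before $z$, in increasing order, and so cause no errors.

Next, for $k=1,\ldots,D$, use the \emph{$k$th refining level}. Its exit set consists of the members of $\alpha$'s $k$-block whose $k$-type differs from that of $\alpha$. The two parts use sets $F$ of sizes four and seven respectively, so all levels are disjoint. Finish with $\{c^*\}$ and $\{\pos\}$.

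Let $S_k$ consist of those $(z,\sigma')$ for which $\sigma'$ agrees with $\sigma$ in the first $k$ places. After $k$ refining levels, the survivors are
\begin{equation}\label{eq:survivors}
S_k\ \cup\ (\text{all $k$-blocks after that of $\alpha$})\ \cup\ \{\omega\}.
\end{equation}
This holds for $k=0$. The $k$th refining level removes what remains of the other half of $\alpha$'s $k$-block, and reduces $S_{k-1}$ to $S_k$, which gives the inductive step.

By Lemma~\ref{le:exit}, an error arising at this level involves a member of $S_k$ and a member of $\alpha$'s $k$-block. These sets have probabilities $w4^{-k}$ and at most $w2^k$. The only other error is on $\alpha$ and $\omega$, since $S_D=\{\alpha\}$. So the model errs on $(\alpha,\omega)$, and its error is at most
\[
2\sum_{k\ge1}w4^{-k}\cdot w2^k+2w4^{-D}\le4w^2 .
\]
The pairs with exactly one member equal to $\omega$ have probability $8\eps(1-4\eps)>2\eps$. Lemma~\ref{le:lower} gives the lower bound $1/(8w^2)=\Omega(n^{2t}/\eps^2)$. For $t=1$ the operation is never used.
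\end{proof}

\subsection{Addition with Levels of Size Two}

With a sum of two evaluations, a model can enter the preceding construction at any one of its $h$ scales. This gains a logarithmic factor.

\begin{proposition}\label{pr:two}
$M_2^+(n,\eps)=\Omega(n^2\log n/\eps^2)$.
\end{proposition}

\begin{proof}
Let $h=\lfloor\log_2(\kappa n)\rfloor$, and define $w$ and $D$ from $h$ as before. The alternatives are now $\omega$ and the triples $(z,y,\sigma)$ with $0\le z<y<2^h$ and $\sigma\in\{1,2,3,4\}^D$. Zones, blocks and types are defined from $z$ and $\sigma$ as before. Smaller zones have smaller positions, and $\omega$ is last.

The triples with given $z,y$ form a \emph{cell}. Its \emph{rank} is the least $k$ with $\lfloor z/2^k\rfloor=\lfloor y/2^k\rfloor$. Give each cell of rank $k$ probability $4w/(h2^k)$, spread uniformly. There are $2^{h+k-2}$ cells of rank $k$, for $1\le k\le h$, so again $\mu(\omega)=1-4\eps$. A zone contains at most $2^{k-1}$ cells of rank $k$, and therefore has probability at most $2w$.

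Include $c^*$, $\pos$, and an evaluation $c_E$ for each zone $E$ and for each set $E=E(k,\pi,F)$. Also include evaluations $a_y$ and $b_z$ for $0\le y,z<2^h$. They equal $1$ on $\omega$. On $\gamma=(z',y',\sigma')$, writing $\zeta=3^{-\pos(\gamma)}$, they are
\[
a_y(\gamma)=\begin{cases}1&\text{if }z'>y,\\1-\zeta&\text{if }y'=y,\\1-2\zeta&\text{otherwise,}\end{cases}
\qquad
b_z(\gamma)=\begin{cases}1+\zeta&\text{if }z'=z,\\1&\text{otherwise.}\end{cases}
\]
There are $O(2^h+D)$ evaluations, which is at most $n$ for small $\kappa$.

For $z<y$, the sum $a_y+b_z$ equals $2$ on the cell $(z,y)$, on the zones after $y$, and on $\omega$. On all other alternatives it equals $2-\zeta$ or $2-2\zeta$, and so is strictly increasing in $\pos$. These other alternatives form its exit set.

Fix $\alpha=(z,y,\sigma)$, in a cell of rank $k_0$. Start with the level $\{a_y,b_z\}$. Then remove the zones after $y$ in $\alpha$'s $k_0$-block, one at a time in increasing order. Every error so far involves a member of the cell and a member of that block. Continue with the refining levels for $k=k_0+1,\ldots,D$, and finish with $\{c^*\}$ and $\{\pos\}$.

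For $k\ge k_0$ the survivors are again given by (\ref{eq:survivors}), where $S_k$ now consists of the members of the cell that agree with $\sigma$ in places $k_0+1,\ldots,k$. By Lemma~\ref{le:exit}, the model errs on $(\alpha,\omega)$, and its error is at most
\[
2\sum_{k\ge k_0}\frac{4w}{h2^{k_0}}\,4^{k_0-k}\cdot2w2^k+2\mu(S_D)
\le\frac{32w^2}{h}+\frac{4w}{h}4^{h-D}\le\frac{36w^2}{h}.
\]
Lemma~\ref{le:lower}, applied to the same pairs as before, gives the lower bound $h/(72w^2)=\Omega(n^2\log n/\eps^2)$.
\end{proof}

\subsection{The Role of the Assumptions}

The polynomial bounds of Theorem~\ref{th:main} depend on three features of the setting.

First, levels must be small. The bound $q^2\binom{n'}{t}/4$ of Section~\ref{sec:every} holds for every $t<n'$, and is exponential in $n$ when $t=\lfloor n/4\rfloor$.

Second, independence within a pair cannot be dropped. Use the same construction with $t=1$, $n'=2$ and $s=\lfloor(n-3)/2\rfloor$, so that each group is a single pair. If the inputs and the query are drawn uniformly from these $2^s$ pairs, the query is decided only when it occurs among the inputs.

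Third, there is no corresponding bound for weighted sums, even with three criteria. The following argument adapts the idea of the three-dimensional lower bound in \cite{KLMZ17}. Give alternative $p\in\{1,\ldots,N\}$ the cost vector $(2N^2)^p(p^2,-2p,1)$, and add a common constant to make all costs non-negative. Under weights $(1,i,i^2)$ its cost is $(2N^2)^p(p-i)^2$ plus a constant. Let the user have $i=0$. Each $i\in\{1,\ldots,N\}$ gives the user's order with $i$ moved to the front. So a pair of distinct alternatives is undecided unless the worse one occurs in the inputs. For uniform $\mu$ and fixed $m$, the probability of deciding the query tends to zero as $N$ grows.

\section{Attaining the Bounds in Polynomial Time}
\label{sec:upper}

Let $\G$ consist of the functions $g_L$ with $1\le|L|\le t$, and let $K=\sum_{s=1}^t\binom ns=O(n^t)$. Following \cite{WGO15}, a function $g$ \emph{opposes} the statements $\gamma\le\delta$ and $\gamma<\delta$ if $g(\gamma)>g(\delta)$. It opposes a set of statements if it opposes one of them. For $B\subseteq\A$, let $\Gamma[B]$ consist of the statements in $\Gamma$ with both alternatives in $B$.

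\subsection{A Sound Algorithm for Deduction}

The hardness proof in \cite{WGO15} exploits the requirement that levels be disjoint. We drop this requirement and greedily apply levels that leave the query tied. The procedure adapts the greedy algorithm of \cite{WGO15} and the idea, from Wilson \cite{W09}, of following only the branch that contains the query. Our contribution is the analysis of how often it succeeds.

\subsubsection*{The Algorithm}

The algorithm maintains a set $B$ of alternatives. A function $g\in\G$ is \emph{free} if it does not oppose $\Gamma[B]$.

\begin{tabbing}
\quad\=\quad\=\kill
Function $\mathit{Infer}(\Gamma,\alpha,\beta)$\\
\>$B\leftarrow$ the alternatives occurring in $\Gamma$, together with $\alpha$ and $\beta$\\
\>\textbf{while} some free $g$ has $g(\alpha)=g(\beta)$ and is not constant on $B$ \textbf{do}\\
\>\>$B\leftarrow\{\gamma\in B:g(\gamma)=g(\alpha)\}$\\
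\>$O\leftarrow\emptyset$\\
\>\textbf{if} some free $g$ has $g(\alpha)<g(\beta)$ \textbf{then} add $\prec$ to $O$\\
\>\textbf{if} some free $g$ has $g(\alpha)>g(\beta)$ \textbf{then} add $\succ$ to $O$\\
\>\textbf{if} $\Gamma[B]$ has no strict statement \textbf{then} add $\equiv$ to $O$\\
\>\textbf{return} $O$
\end{tabbing}
The algorithm \emph{succeeds} if $|O|=1$, and \emph{fails} otherwise. Each iteration makes another member of $\G$ constant on $B$. So, after evaluating the functions in $\G$ on $B$, it needs $O(K^2(|\Gamma|+1))$ comparisons.

\subsubsection*{Properties of the Algorithm}

\begin{proposition}\label{pr:sound}
If $H\in\C(t)$ satisfies $\Gamma$, then $O$ contains the relation that holds between $\alpha$ and $\beta$ in $H$. Thus, if $\Gamma$ is a union of answers and the algorithm succeeds, then $\Gamma$ decides $(\alpha,\beta)$ and $O$ gives the answer.
\end{proposition}

\begin{proof}
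Consider the final $B$. Suppose that all levels of $H$ before $L$ are constant on $B$. Since $H$ satisfies $\Gamma[B]$, the function $g_L$ is free. If $g_L(\alpha)=g_L(\beta)$, then $g_L$ is also constant on $B$, because the loop has ended. By induction, the first level that separates $\alpha$ from $\beta$ is free. If there is no such level, then $H$ ties all of $B$, and so $\Gamma[B]$ has no strict statement.
\end{proof}

From now on $\Gamma$ is a union of answers. By symmetry we may take the query to satisfy $\alpha\preceq\beta$. A function $g$ \emph{confirms} $(\alpha,\beta)$ if $\alpha\prec\beta$ and $g(\alpha)<g(\beta)$. For the analysis only, fix a function $g_0$ such that $g_0(\gamma)>g_0(\delta)$ exactly when $\gamma\prec\delta$. It confirms no pair, and opposes exactly the strict statements in $\Gamma$.

\begin{lemma}\label{le:certificate}
Let $\alpha,\beta\in S\subseteq\A$. Suppose that each $g\in\G\cup\{g_0\}$ is constant on $S$, or confirms $(\alpha,\beta)$, or opposes $\Gamma[S]$. Then the algorithm succeeds.
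\end{lemma}

\begin{proof}
Initially $\Gamma[S]\subseteq\Gamma[B]$. While this holds, every free function is constant on $S$ or confirms $(\alpha,\beta)$. A function used in the loop is of the first kind, so the inclusion is preserved. Hence $O$ does not contain $\succ$, and contains $\prec$ only if $\alpha\prec\beta$. In that case $g_0$ is not constant on $S$, so it opposes $\Gamma[S]$, and $O$ does not contain $\equiv$. Finally, $O$ is non-empty by Proposition~\ref{pr:sound}.
\end{proof}

\begin{lemma}\label{le:between}
Suppose that $\alpha\preceq\gamma\preceq\beta$, that $g$ does not confirm $(\alpha,\beta)$, and that $g(\gamma)\ne g(\alpha)$. Then $g$ opposes $\ans(\alpha,\gamma)$ or $\ans(\gamma,\beta)$.
\end{lemma}

\begin{proof}
If $\alpha\equiv\beta$, then $\ans(\alpha,\gamma)$ contains both non-strict statements, and $g$ opposes one of them. Otherwise $g(\alpha)\ge g(\beta)$, so either $g(\alpha)>g(\gamma)$ or $g(\gamma)>g(\beta)$.
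\end{proof}

We represent the alternatives by consecutive subintervals of $[0,1]$, with lengths given by $\mu$, in an order compatible with $\preceq$. A point stands for its alternative, so $u\le v$ implies $u\preceq v$. Sampling from $\mu$ becomes sampling uniformly from $[0,1]$. We write $\lambda$ for Lebesgue measure.

\subsection{Inference from a Ranking}

Queries with a common midpoint define nested intervals. We combine this observation with a symmetrisation argument of the kind used in \cite{KLMZ17}.

\begin{proposition}\label{pr:rank}
Given the ranking of $m$ draws, the algorithm fails with probability at most $4(K+1)/(m+2)$.
\end{proposition}

\begin{proof}
Sort the input points and the two query points together, as $u_1<\cdots<u_{m+2}$. Given this list, the positions $i<j$ of the query form a uniformly random pair.

Suppose that the algorithm fails. Apply Lemma~\ref{le:certificate} with $S=\{u_i,\ldots,u_j\}$. Some $g\in\G\cup\{g_0\}$ is not constant on $S$, does not confirm the query, and opposes no answer among $u_{i+1},\ldots,u_{j-1}$. By Lemma~\ref{le:between}, it does oppose an answer among $u_i,\ldots,u_j$.

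For fixed $g$ and fixed $i+j$, at most one pair $(i,j)$ has these last two properties, because the intervals are nested. There are $2m+1$ values of $i+j$. So the failure probability is at most $(K+1)(2m+1)/\binom{m+2}{2}\le4(K+1)/(m+2)$.
\end{proof}

\subsection{Inference from Independent Pairs}
\label{sec:pairs}

Write the query points as $\theta-r$ and $\theta+r$, and call $r$ the \emph{radius}. The pair $(\theta,r)$ has density $4$ on the region $0<r\le\bar r$, where $\bar r=\min(\theta,1-\theta)$. Therefore
\begin{equation}\label{eq:radii}
\Pr[\text{failure}]\le4\sup_\theta\ \mathbb{E}\,\lambda\{r\in(0,\bar r]:\text{the algorithm fails on }(\theta-r,\theta+r)\},
\end{equation}
where the expectation is over $\Gamma_m$. Fix $\theta$, and let $W(r)=[\theta-r,\theta+r]$.

A function that is almost constant on $W(r)$ is unlikely to oppose a sampled answer there. We deal with such functions by deleting their exceptional points. The deletions do not depend on the sample.

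Let $\F\supseteq\G\cup\{g_0\}$ be a finite family of functions on $\A$. Its \emph{height} is the greatest length $s$ of a chain $S_0\supset\cdots\supset S_s$ of subsets of $\A$ in which each step makes a further member of $\F$ constant. The height is at most $|\F|$.

\begin{lemma}\label{le:core}
Let $\F$ be any finite family of functions on $\A$, of height $s$, and let $\eta>0$. There are sets $Z(r)\subseteq W(r)$ for $0<r\le\bar r$, increasing with $r$, with the following properties.
\begin{itemize}
\item[(a)] Each $f\in\F$ has a threshold $b(f)\le\bar r$. If $r\le b(f)$, then $f$ is constant on $Z(r)$. If $r>b(f)$, then $\lambda\{u\in Z(r):f(u)\ne v\}>\eta$ for every value $v$.
\item[(b)] The radii $r$ for which $\theta-r$ and $\theta+r$ are not both in $Z(r)$ have measure at most $s\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $r_0=\bar r$ and $Z_0=W(r_0)$. If every member of $\F$ is constant on $Z_j$, put $r_{j+1}=0$ and stop. Otherwise consider the triples $(f,v,r)$ such that $f\in\F$ is not constant on $Z_j$, $v\in f(\A)$, $0<r\le r_j$, and
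\[
\lambda\{u\in Z_j\cap W(r):f(u)\ne v\}\le\eta .
\]
The inequality holds for small $r$, and its left side is continuous in $r$. So we can choose a triple with $r$ greatest. Put $r_{j+1}=r$ and $Z_{j+1}=\{u\in Z_j\cap W(r):f(u)=v\}$. This makes a further function constant, so there are at most $s$ such steps.

For $r_{j+1}<r\le r_j$, define $Z(r)=Z_j\cap W(r)$. These sets increase with $r$. In this range, a function that is constant on $Z_j$ is constant on $Z(r)$. Any other member of $\F$ satisfies the inequality in (a), by the maximality of $r_{j+1}$. This proves (a).

If $\theta\pm r\notin Z(r)$, then that point was deleted at some step by the condition $f(u)=v$. Each step deletes measure at most $\eta$ in this way, which proves (b).
\end{proof}

Call $r$ \emph{good} if both $\theta-r$ and $\theta+r$ lie in $Z(r)$. A good radius is \emph{critical} for $f\in\F$ if $r>b(f)$ and $f$ does not confirm $(\theta-r,\theta+r)$. It is \emph{open} for $f$ if it is critical, and $f$ opposes no answer to an input pair with both points in $Z(r)$. Only the last of these notions depends on the sample. By Lemma~\ref{le:certificate},
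\begin{equation}\label{eq:fail}
\text{if the algorithm fails at a good radius, that radius is open for some }f\in\G\cup\{g_0\}.
\end{equation}

For $r$ critical for $f$, define
\[
d_f(r)=\lambda\{u\in Z(r):f(u)\ne f(\theta-r)\},
\]
so that $d_f(r)>\eta$. Put $d_f(r)=0$ for other radii, and let $\Phi_f(r)=\int_0^rd_f(x)\,dx$. The next lemma says that critical radii supply evidence against $f$ for all larger radii.

\begin{lemma}\label{le:wait}
Let $d>0$ and $\phi\ge0$. The expected measure of the radii that are open for $f$ and satisfy $d_f(r)\ge d$ and $\Phi_f(r)\ge\phi$ is at most $e^{-2m\phi}/(2md)$. In particular, the expected measure of all radii open for $f$ is at most $1/(2m\eta)$.
\end{lemma}

\begin{proof}
Fix $r$. Consider the ordered pairs $(\theta\pm x,u)$ such that $x<r$ is critical, $u\in Z(x)$, and $f$ opposes the answer to the pair. Both points lie in $Z(r)$. By Lemma~\ref{le:between}, these pairs have measure at least $\Phi_f(r)$. In each of them the first point is at least as far from $\theta$ as the second. So their reversals form a disjoint set, up to measure zero.

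If $r$ is open, all $m$ input pairs miss both sets. This has probability at most $e^{-2m\Phi_f(r)}$. The expected measure in question is therefore at most
\[
\int_{\{r\,:\,\Phi_f(r)\ge\phi\}}\frac{d_f(r)}{d}\,e^{-2m\Phi_f(r)}\,dr\le\frac{e^{-2m\phi}}{2md}.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:general}
For every $\oplus$, the algorithm with input $\Gamma_m$ fails with probability at most $6(K+1)/\sqrt m$.
\end{proposition}

\begin{proof}
Take $\F=\G\cup\{g_0\}$. By (\ref{eq:radii}), (\ref{eq:fail}) and Lemmas~\ref{le:core} and~\ref{le:wait}, the failure probability is at most $4(K+1)(\eta+1/(2m\eta))$. Choose $\eta=1/\sqrt{2m}$.
\end{proof}

\subsection{The Sharp Bound for Addition}

Let $\oplus$ be addition and $t\ge2$. We improve Proposition~\ref{pr:general} in two ways. Linear dependence limits the number of deletions. It also forces most sums to become non-constant well before they matter, so that they are opposed sooner.

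Let $\F$ consist of $g_0$ and all integer combinations of evaluations whose coefficients have absolute values summing to at most $t$. The coefficient vectors of the combinations that are constant on a given set form a subspace of $\mathbb{Q}^n$. Making a further combination constant increases its dimension. Hence $\F$ has height at most $n+1$. Apply Lemma~\ref{le:core}, with a value of $\eta$ to be chosen below so that $m\eta^2\ge1$.

\paragraph{Representatives:}
Two evaluations are \emph{equivalent at $r$} if their difference is constant on $Z(r)$. The classes can only split as $r$ increases. Keep one representative of each class. When a class splits, retain its representative and appoint new ones for the other parts. Numbering the evaluations in order of appointment gives $c_1,\ldots,c_n$ and $0=\tau_1\le\cdots\le\tau_n\le\bar r$ such that the representatives at $r$ are the $c_i$ with $\tau_i<r$. An evaluation that is never appointed has $\tau_i=\bar r$.

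Replacing each member of a level by its representative at $r$ changes the sum by a constant on $Z(r)$. This does not affect whether $r$ is open. So a radius $r$ that is open for a member of $\G$ is also open for some
\begin{equation}\label{eq:rep}
f=c_{i_1}+\cdots+c_{i_s},\qquad 1\le s\le t,\quad i_1\le\cdots\le i_s,\quad\tau_{i_s}<r .
\end{equation}

\paragraph{Crowded radii:}
Let $\ell(r)$ be the measure of the good radii below $r$. A good radius $r$ is \emph{crowded} if there are $i\le j$ with $\tau_j<r$ and
\[
\ell(r)-\ell(\tau_i)<(j-i+1)\eta .
\]
The following is a form of the one-sided maximal inequality.

\begin{lemma}\label{le:crowded}
The crowded radii have measure at most $n\eta$.
\end{lemma}

\begin{proof}
Put $e_0=0$ and $e_j=\max(e_{j-1},\ell(\tau_j))+\eta$. Then $e_j\ge\ell(\tau_i)+(j-i+1)\eta$ for $i\le j$. So, for a crowded radius, $\ell(r)$ lies in one of the intervals $[\ell(\tau_j),e_j)$. Each of these adds length at most $\eta$ to the union of the previous ones. Finally, $\ell$ carries Lebesgue measure on the good radii to Lebesgue measure on $[0,\ell(\bar r)]$.
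\end{proof}

\begin{lemma}\label{le:age}
Let $f\in\F$ and $1\le a\le j\le n$, and suppose that $a=1$ or $b(f)\le\tau_{j-a+1}$. The expected measure of the uncrowded radii $r>\tau_j$ that are open for $f$ is at most $2/(ma\eta)$.
\end{lemma}

\begin{proof}
For $a=1$ use Lemma~\ref{le:wait}. Otherwise let $r$ be such a radius. Since it is uncrowded, the good radii between $b(f)$ and $r$ have measure at least $a\eta$.

If the critical ones among them have measure at least $a\eta/2$, then $\Phi_f(r)\ge a\eta^2/2$. If not, then $f$ confirms $(\theta-x,\theta+x)$ for a set of good radii $x<r$ of measure at least $a\eta/2$. For each such $x$, both points lie in $Z(r)$, and $f$ differs from $f(\theta-r)$ at one of them at least. Hence $d_f(r)\ge a\eta/2$.

Applying Lemma~\ref{le:wait} to the two cases, and using $m\eta^2\ge1$, bounds the expected measure by
\[
\frac{e^{-ma\eta^2}}{2m\eta}+\frac1{ma\eta}\le\frac2{ma\eta}.\qedhere
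\]
\end{proof}

\begin{proposition}\label{pr:add}
For addition, the algorithm with input $\Gamma_m$ fails with probability $O(\sqrt{n^2\log n/m})$ if $t=2$, and $O(\sqrt{n^t/m})$ for fixed $t\ge3$.
\end{proposition}

\begin{proof}
To each tuple $i_1\le\cdots\le i_s$ with $s\le t$ we assign a number $a$ for which Lemma~\ref{le:age} applies, with $f=c_{i_1}+\cdots+c_{i_s}$ and $j=i_s$. For $s=1$ take $a=1$.

For $s\ge2$, fix $i_2,\ldots,i_s$, and write $p=i_2$ and $j=i_s$. List the functions
\[
f_i=c_i+c_{i_2}+\cdots+c_{i_s}\qquad(1\le i\le p)
\]
in non-increasing order of $b(f_i)$. Assign $a=1$ to the first. For $q\ge2$, let $i<i'$ be the two smallest indices among the first $q$ functions, so that $i'\le p-q+2$. At any radius above $\tau_{i'}$, the evaluations $c_i$ and $c_{i'}$ represent different classes, so $f_i$ and $f_{i'}$ cannot both be constant. Hence the $q$th function has threshold at most $\tau_{i'}\le\tau_{p-q+2}$. We can assign it $a=j-p+q-1$.

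For these $p$ tuples, the sum of $1/a$ is
\[
1+\sum_{a=j-p+1}^{j-1}\frac1a\le2+\ln\frac n{j-p+1}.
\]
If $s=2$ then $j=p$, and the total over all tuples is at most $n(2+\ln n)$. If $s\ge3$, there are at most $n^{s-2}$ choices of $i_2,\ldots,i_s$ for each value of $j-p$. Since $\sum_{k=1}^n\ln(n/k)\le n$, the total is then at most $3n^{s-1}$.

Let $T$ be the sum of $1/a$ over all tuples, plus $1$ to account for $g_0$. It depends only on $n$ and $t$, and $T\ge n$. We have shown that $T=O(n\log n)$ if $t=2$, and $T=O(n^{t-1})$ if $t\ge3$. Choose $\eta=\sqrt{T/(nm)}$, so that $m\eta^2\ge1$.

A radius at which the algorithm fails is not good, or is crowded, or is uncrowded and open for $g_0$ or for a function as in (\ref{eq:rep}). By (\ref{eq:radii}) and Lemmas~\ref{le:core}--\ref{le:age}, the failure probability is at most
\[
4\Bigl((n+1)\eta+n\eta+\frac{2T}{m\eta}\Bigr)\le20\sqrt{nT/m}.\qedhere
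\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Propositions~\ref{pr:every}--\ref{pr:two} give the lower bounds. The algorithm is sound by Proposition~\ref{pr:sound}. Proposition~\ref{pr:general} gives the upper bounds on $M$ in (i), (iii) and (iv), Proposition~\ref{pr:add} gives those in (ii), and Proposition~\ref{pr:rank} gives the upper bound on $R$.
\end{proof}

\subsection{Unknown Evaluations}

Now let the alternatives be assignments to $n$ variables, each with at most $d$ values. A \emph{local model} is a sequence of levels, compared lexicographically. Each level is a non-empty set $L$ of at most $t$ variables with an arbitrary weak order on the assignments to $L$. These include the HCLP models in which each variable has an unknown cost function and $\oplus$ is also unknown.

\begin{proposition}\label{pr:unknown}
For fixed $t$ there is a polynomial algorithm, sound for local models, with the following property. If the user has a local model then, for every $\mu$, the answers to $O(n^{2t}d^{3t}/\eps^2)$ random pairs suffice for it to decide the query with probability at least $1-\eps$.
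\end{proposition}

\begin{proof}
A \emph{rule} is a triple $(L,x,y)$, where $1\le|L|\le t$ and $x\ne y$ are assignments to $L$. It asserts that $x$ is strictly better than $y$. It opposes $\gamma\le\delta$ and $\gamma<\delta$ if $\gamma(L)=y$ and $\delta(L)=x$. Write $\gamma\to_L\delta$ if $(L,\gamma(L),\delta(L))$ is a rule that does not oppose $\Gamma[B]$.

Initialise $B$ as before. Repeatedly delete any $\gamma\in B$ such that, for some $L$,
\[
(\gamma\to_L\alpha\text{ and }\gamma\to_L\beta)\quad\text{or}\quad(\alpha\to_L\gamma\text{ and }\beta\to_L\gamma).
\]
This never deletes $\alpha$ or $\beta$. At the end, include $\prec$ in $O$ if $\alpha\to_L\beta$ for some $L$, include $\succ$ if $\beta\to_L\alpha$ for some $L$, and include $\equiv$ if $\Gamma[B]$ has no strict statement.

For soundness, suppose that a local model of $\Gamma$ ties the final $B$ at all levels before $L$. If level $L$ strictly prefers $\gamma$ to $\delta$, then $\gamma\to_L\delta$. So if this level ties $\alpha$ and $\beta$, it ties all of $B$, since otherwise a further deletion would be possible. The induction in Proposition~\ref{pr:sound} now applies.

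For the failure probability, apply Lemma~\ref{le:core} to $g_0$ and the indicator functions of the at most $Kd^t$ conditions $\gamma(L)=x$. Call a good radius $r$ critical for a rule if, for one of the two query points, the rule opposes the answers between that point and a subset of $Z(r)$ of measure greater than $\eta$. Define open radii as before. The proof of Lemma~\ref{le:wait}, with $d_f$ replaced by $\eta$ on critical radii, bounds their expected measure by $1/(2m\eta)$ for each of the at most $Kd^{2t}$ rules.

Let $r$ be good, and open neither for $g_0$ nor for any rule. Let $\alpha\preceq\beta$ be the query, and let $S$ consist of the alternatives represented in $Z(r)$. Suppose that $\Gamma[S]\subseteq\Gamma[B]$, as holds initially.

If $\gamma\in S$ and $\gamma(L)\ne\alpha(L)$, then the points of $Z(r)$ that agree with $\gamma$ on $L$ have measure greater than $\eta$. The rule $(L,\gamma(L),\alpha(L))$ opposes the answer between $\alpha$ and each of them. Thus $r$ is critical for this rule and, since $r$ is not open, the rule opposes $\Gamma[S]$. So $\gamma\to_L\alpha$ is impossible for $\gamma\in S$. Symmetrically, $\beta\to_L\gamma$ is impossible.

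Hence no member of $S$ is ever deleted, and $O$ does not contain $\succ$. If $\alpha\equiv\beta$, the same argument with $\alpha$ and $\beta$ exchanged excludes $\prec$. If $\alpha\prec\beta$, then $g_0$ opposes $\Gamma[S]$, which excludes $\equiv$. So the algorithm succeeds at $r$.

By (\ref{eq:radii}), the failure probability is $O(Kd^t\eta+Kd^{2t}/(m\eta))$. With $\eta=\sqrt{d^t/m}$ this is $O(Kd^{3t/2}/\sqrt m)$.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:disc}

We have shown that, with levels of bounded size and independently drawn alternatives, polynomially many error-free comparisons decide almost all others. This gives a precise form to the suggestion in \cite{WGO15} that hierarchical inference suits sparse input. No such guarantee holds for weighted sums with unrestricted costs.

The results distinguish between systems that have the same computational complexity. The hardness proof of \cite{WGO15} applies to addition and maximum alike, from $t=2$ onwards. In terms of the input required, however, adding pairs of criteria costs only a logarithmic factor over the plain lexicographic case, whereas taking their maximum costs a factor of order $n^2$. For both operations, the sound but incomplete algorithm of Section~\ref{sec:upper} has the same worst-case rate as exact deduction.

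The form of the input also matters. A ranking of $m$ alternatives can be obtained with $O(m\log m)$ comparisons. For $t=1$, sorting a random sample therefore needs $O((n/\eps)\log(n/\eps))$ comparisons, against $\Theta(n^2/\eps^2)$ independently observed ones in the range covered by Theorem~\ref{th:main}.

Our lower bounds use evaluations with many distinct values, and better rates may hold on small cost scales. We do not claim that Proposition~\ref{pr:unknown} is tight, and it does not determine the complexity of exact deduction with unknown evaluations. It also remains to find the exact rate for operations other than addition and maximum, and to treat users who make mistakes.

\end{document}
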